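\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\tu}{\tilde\theta}
\newcommand{\ts}{\theta_\star}
\newcommand{\rmd}{\mathrm{d}}
\DeclareMathOperator{\osc}{osc}

\title{Convergence of adaptive importance sampling with partial biasing:\\
a short proof without stability analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Self-Healing Umbrella Sampling algorithm with partial biasing,
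an adaptive importance sampling method which includes a discrete version of
well-tempered metadynamics. Fort, Jourdain, Leli\`evre and Stoltz proved its
convergence by combining a recurrence argument, probabilistic estimates on the
stepsizes, and general theorems on stochastic approximation. We give a short,
self-contained proof which needs none of these. One deterministic inequality,
valid along every trajectory, controls both the stepsizes and the variation of
the Markov kernels. Convergence then follows from a martingale decomposition
and Kronecker's lemma. The assumptions are weaker than the original ones, and
they cover the range of parameters which had been left open.
\end{abstract}

\section{Introduction}

Let $\pi\,\rmd\lambda$ be a probability measure on a space $\X$, where $\lambda$
is a reference measure. When $\pi$ has several well separated modes, a
Metropolis--Hastings chain moves rarely between them, and its empirical averages
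converge slowly. Free energy biasing methods address this by splitting $\X$ into
$d\ge2$ disjoint measurable strata $\X_1,\dots,\X_d$ and making the unlikely
strata more likely. We write $I(x)=i$ when $x\in\X_i$, and we set
\[
\ts(i):=\int_{\X_i}\pi\,\rmd\lambda,\qquad
\Theta:=\Big\{\theta\in(0,1)^d:\ \sum_{i=1}^d\theta(i)=1\Big\}.
\]
Given a function $\rho:(0,1)\to(0,\infty)$, each $\theta\in\Theta$ defines a
biased probability density
\begin{equation}\label{eq:pitheta}
\pi_\theta(x):=\frac{\pi(x)}{Z_\theta\,w_\theta(x)},\qquad
w_\theta(x):=\rho\big(\theta(I(x))\big),\qquad
Z_\theta:=\sum_{i=1}^d\frac{\ts(i)}{\rho(\theta(i))}.
\end{equation}
For $\rho(t)=t$, the strata are equally likely under $\pi_{\ts}$. The choice
$\rho(t)=t^a$ with $0<a<1$, which comes from well-tempered
metadynamics~\cite{BBP}, flattens the target only partially and gives less
dispersed importance weights. Since $\ts$ is not available, it is replaced at
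time $n$ by an estimate $\theta_n$ built from the previous draws. This is the
principle of the Wang--Landau algorithm~\cite{WL}, of Self-Healing Umbrella
Sampling (SHUS)~\cite{SHUS}, and of the algorithm SHUS$^\alpha_\rho$ of Fort,
Jourdain, Leli\`evre and Stoltz~\cite{FJLS18}.

The main result of~\cite{FJLS18}, Theorem~3.1 there, states that
$\theta_n\to\ts$ almost surely and that the associated estimators are
consistent. Its proof follows the scheme developed in~\cite{FJKLS,FJLS17}, where
the main obstacle is that $\theta_n$ might approach the boundary of $\Theta$.
Stopping times at which the chain has visited all the lightest strata in a
prescribed order are used to show that $\theta_n$ returns infinitely often to a
compact set. They are used again, case by case, to show that the random
stepsizes are square summable. A Lyapunov function and the stability and
convergence theorems of~\cite{AMP} then give $\theta_n\to\ts$, and the
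ergodic statements rest on the theory of adaptive Markov chains~\cite{FMP}.

The first contribution of this note is a proof in which the boundary of $\Theta$
plays no role. It is based on two observations. If distances on $\Theta$ are
measured on a logarithmic scale, the Markov kernels are \emph{globally}
Lipschitz in $\theta$. And since the unnormalized weights only increase, their
logarithmic increments, multiplied by the stepsizes, add up to at most a fixed
convergent integral. Each of these increments dominates both the displacement of
$\theta_n$ and, up to a constant, the stepsize itself. This gives all the
summability we need, before any probability is used
(Proposition~\ref{prop:path}).

The second contribution is a by-product: the theorem holds under weaker
assumptions, with no distinction of cases. In particular it covers the case
$\alpha=1$, $\mu\in(0,1)$ with a general $\rho$, which is left open
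in~\cite{FJLS18}, and the case $\rho(t)=t$ without the condition
$\inf_\X\pi>0$ of~\cite{FJLS17}.

The other ingredients are known. The interpretation of the unnormalized weights
as a reweighted occupation measure is used as a heuristic
in~\cite[Section~2.3]{FJLS18}. Bena\"im and Br\'ehier~\cite{BB} prove the
convergence of such a measure directly, through Poisson equations, for diffusion
processes. This is the closest precedent for our strategy, but in their setting
a positive mollifying kernel keeps the bias bounded, so that the boundary problem
does not arise. The martingale decomposition goes back to~\cite{BMP,AM} and is
also used in~\cite{FJLS18}; see~\cite{LV} for an account of it in combination
with Kronecker's lemma. The uniform minorization of the kernels is
from~\cite[Proposition~3.1]{FJKLS}. We reprove what we need from these works.
What we believe to be new is Proposition~\ref{prop:path} and its use to
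dispense with recurrence and stability.

The algorithm is recalled in Section~\ref{sec:algo}. The results and the
structure of the argument are presented in Section~\ref{sec:results}, and
Section~\ref{sec:proofs} contains the proofs.

\section{The SHUS$^\alpha_\rho$ algorithm}\label{sec:algo}

\subsection{The algorithm}

Fix $\gamma>0$ and a function $g:(0,\infty)\to(0,\infty)$. For
$\theta\in\Theta$, let $P_\theta$ be a Markov kernel which leaves
$\pi_\theta\,\rmd\lambda$ invariant. We denote by $\F_n$ the $\sigma$-field
$\sigma(\tu_0,X_0,\dots,X_n)$.

\begin{algo}\label{algo}
Start from a random variable $(\tu_0,X_0)$ with values in
$(0,\infty)^d\times\X$. At each time $n\ge0$:
\begin{itemize}
\item set
\begin{equation}\label{eq:def}
S_n:=\sum_{i=1}^d\tu_n(i),\qquad \theta_n:=\frac{\tu_n}{S_n},\qquad
\gamma_{n+1}:=\frac{\gamma}{g(S_n)};
\end{equation}
\item draw $X_{n+1}$ with conditional law $P_{\theta_n}(X_n,\cdot)$ given $\F_n$;
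\item for $i=1,\dots,d$, set
\begin{equation}\label{eq:update}
\tu_{n+1}(i):=\tu_n(i)+\gamma_{n+1}\,S_n\,\rho(\theta_n(i))\,\un_{\X_i}(X_{n+1}).
\end{equation}
\end{itemize}
\end{algo}

Summing \eqref{eq:update} over $i$ gives
\begin{equation}\label{eq:S}
S_{n+1}=S_n\big(1+\gamma_{n+1}\,w_{\theta_n}(X_{n+1})\big).
\end{equation}

\subsection{Relationship with other adaptive techniques}

The SHUS$^\alpha_\rho$ algorithm of~\cite{FJLS18} is Algorithm~\ref{algo} with
$g=g_\alpha$, where, for a parameter $\mu>0$,
\begin{equation}\label{eq:galpha}
g_\alpha(s):=\begin{cases}
\big(\ln(1+s)\big)^{\alpha/(1-\alpha)}&\text{if }\alpha\in(\frac12,1),\\[2pt]
s^\mu&\text{if }\alpha=1.
\end{cases}
\end{equation}
Taking $\alpha=\mu=1$ and $\rho(t)=t$ gives the original SHUS method. Taking
$\alpha=1$, $\mu=1-a$ and $\rho(t)=t^a$ gives a discrete form of well-tempered
metadynamics~\cite[Section~4]{FJLS18}. If the stepsizes $\gamma_n$ are instead
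prescribed in advance, \eqref{eq:update} is a Wang--Landau update; we return to
this in Remark~\ref{rem:WL}.

\section{Long-time behavior of the algorithm}\label{sec:results}

\subsection{General assumptions}

The assumptions on the target and on the kernels are those of~\cite{FJLS18}.
\begin{description}
\item[A1] $\sup_\X\pi<\infty$ and $\min_i\ts(i)>0$.
\item[A2] $P_\theta$ is the Metropolis--Hastings kernel with target
$\pi_\theta\,\rmd\lambda$ built from a symmetric proposal density $q$ such that
$\inf_{\X^2}q>0$. That is,
\begin{equation}\label{eq:MH}
P_\theta f(x)=f(x)+\int_\X q(x,y)\,A_\theta(x,y)\,\big(f(y)-f(x)\big)\,\rmd\lambda(y),
\end{equation}
where $A_\theta(x,y):=1\wedge(\pi_\theta(y)/\pi_\theta(x))$, with the usual
convention $A_\theta(x,y)=1$ if $\pi(x)=0$.
\end{description}
On the functions $\rho$ and $g$ we assume the following.
\begin{description}
\item[R] On $(0,1)$, $\rho$ is non-decreasing and $t\mapsto\rho(t)/t$ is
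non-increasing.
\item[G] $g$ is non-decreasing and
$\displaystyle\int_1^\infty\frac{\rmd s}{s\,g(s)}<\infty$.
\end{description}
Five conditions R1--R5 are imposed on $\rho$ in~\cite{FJLS18}; our Assumption~R
consists of the first half of R3 and the first half of R4. Assumption~G holds
for all the functions~\eqref{eq:galpha}, because $\mu>0$ and because
$\alpha/(1-\alpha)>1$ when $\alpha\in(\frac12,1)$. The theorem below therefore
contains~\cite[Theorem~3.1]{FJLS18}.

\subsection{Convergence results}

We write $\pi(f)$ and $\pi_\theta(f)$ for the integrals of $f$ against
$\pi\,\rmd\lambda$ and $\pi_\theta\,\rmd\lambda$. The importance weight used by
the algorithm is
\[
W_\theta(x):=\Big(\sum_{j=1}^d\frac{\theta(j)}{\rho(\theta(j))}\Big)\,w_\theta(x).
\]

\begin{thm}\label{thm:main}
Assume A1, A2, R and G. For every $\gamma>0$, every random initial condition and
every bounded measurable $f:\X\to\R$, Algorithm~\ref{algo} satisfies, as
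$n\to\infty$:
\begin{enumerate}
\item[(i)] $\theta_n\to\ts$ almost surely;
\item[(ii)] $\E[f(X_n)]\to\pi_{\ts}(f)$, and
$\frac1n\sum_{k=1}^nf(X_k)\to\pi_{\ts}(f)$ almost surely;
\item[(iii)] $\E[W_{\theta_{n-1}}(X_n)f(X_n)]\to\pi(f)$, and
$\frac1n\sum_{k=1}^nW_{\theta_{k-1}}(X_k)f(X_k)\to\pi(f)$ almost surely.
\end{enumerate}
\end{thm}

The proof starts from an exact formula for the error. Fix
$i\in\{1,\dots,d\}$ and let
\[
H_\theta(x):=w_\theta(x)\,\big(\un_{\X_i}(x)-\ts(i)\big).
\]
By~\eqref{eq:pitheta}, $\pi_\theta(H_\theta)=0$ for \emph{every}
$\theta\in\Theta$. By~\eqref{eq:update} and~\eqref{eq:S}, the increment of
$\tu_n(i)-\ts(i)S_n$ between times $n$ and $n+1$ is
$S_n\gamma_{n+1}H_{\theta_n}(X_{n+1})$. Hence
\begin{equation}\label{eq:error}
\theta_N(i)-\ts(i)=\frac{S_0}{S_N}\big(\theta_0(i)-\ts(i)\big)
+\frac1{S_N}\sum_{n=0}^{N-1}S_n\,\gamma_{n+1}H_{\theta_n}(X_{n+1}).
\end{equation}
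In view of Kronecker's lemma, it is enough to show that $S_n\uparrow\infty$ and
that $\sum_n\gamma_{n+1}H_{\theta_n}(X_{n+1})$ converges. This is the purpose of
the next two propositions. The first one is deterministic, and it involves the
logarithmic distance
\[
D(\theta,\theta'):=\max_{1\le j\le d}|\ln\theta(j)-\ln\theta'(j)|.
\]

\begin{prop}\label{prop:path}
Assume R and G. There is a finite constant $K$, depending only on
$(\tu_0,\gamma,\rho,g)$, such that for every sequence $(X_n)_{n\ge1}$ in $\X$,
the recursion \eqref{eq:def}--\eqref{eq:update} satisfies
\[
\sum_{n\ge0}\gamma_{n+1}^2\le K,\qquad
\sum_{n\ge0}\gamma_{n+1}\,D(\theta_n,\theta_{n+1})\le K,\qquad
\gamma_n\downarrow0,\qquad S_n\uparrow\infty.
\]
\end{prop}

\begin{prop}\label{prop:series}
Assume A1, A2, R and G. Then the series
$\sum_{n\ge0}\gamma_{n+1}H_{\theta_n}(X_{n+1})$ converges almost surely.
\end{prop}

No rate of decay of the stepsizes is needed in the proof. The exact rate,
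found in~\cite[Corollary~3.6]{FJLS18}, can be recovered afterwards, now for all
values of the parameters.

\begin{cor}\label{cor:steps}
Assume A1, A2 and R, and let $g=g_\alpha$. Set $c_\alpha:=1-\alpha$ if
$\alpha<1$, and $c_1:=1/\mu$. Then
$n\,\gamma_n^{1/\alpha}\to c_\alpha\,\gamma^{1/\alpha-1}Z_{\ts}$ almost surely.
\end{cor}

\section{Proofs}\label{sec:proofs}

We write $\|f\|:=\sup_\X|f|$ and $\osc f:=\sup_\X f-\inf_\X f$. Two textbook
results are used without proof (see~\cite[Chapter~2]{HH}):
\begin{itemize}
\item a martingale which is bounded in $L^2$ converges almost surely;
\item (Kronecker's lemma) if $0<b_n\uparrow\infty$ and $\sum_nx_n$ converges,
then $b_N^{-1}\sum_{n<N}b_nx_n\to0$.
\end{itemize}
Applied to $\sum_k\xi_k/k$, they show that $\frac1n\sum_{k=1}^n\xi_k\to0$ almost
surely for any uniformly bounded martingale differences $\xi_k$.

By R, $\rho(s)\le\rho(s)/s\le\rho(t)/t$ for $t\le s<1$. Letting $s\uparrow1$
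shows that $\bar\rho:=\sup\rho$ is finite and that $\rho(t)\ge\bar\rho\,t$.
Replacing $(\rho,\gamma)$ by $(\rho/\bar\rho,\gamma\bar\rho)$ multiplies
$\gamma_n$ and $H_\theta$ by constants, and changes neither $\pi_\theta$,
$W_\theta$ nor the process $(\tu_n,X_n)$. In
Sections~\ref{sec:path}--\ref{sec:thm} we may thus assume that $\bar\rho=1$.
Then, for all $t,t'\in(0,1)$,
\begin{equation}\label{eq:rho}
t\le\rho(t)\le1,\qquad
|\rho(t)-\rho(t')|\le|\ln\rho(t)-\ln\rho(t')|\le|\ln t-\ln t'|.
\end{equation}
The last inequality holds because $1\le\rho(t')/\rho(t)\le t'/t$ when $t\le t'$.

\subsection{Proof of Proposition~\ref{prop:path}}\label{sec:path}

The sequence $(S_n)$ is increasing, so $(\gamma_n)$ is non-increasing.
By~\eqref{eq:S}, $S_{n+1}\le\kappa S_n$ with $\kappa:=1+\gamma_1$. Define
\[
\ell_n:=\sum_{j=1}^d\ln\frac{\tu_{n+1}(j)}{\tu_n(j)}.
\]
If $u\le\tu_{n+1}(j)$, then $u/\kappa\le S_n$, and so
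$\gamma_{n+1}\le\gamma/g(u/\kappa)$. Since each sequence $(\tu_n(j))_{n\ge0}$ is
non-decreasing,
\begin{equation}\label{eq:key}
\sum_{n\ge0}\gamma_{n+1}\ell_n
=\sum_{j=1}^d\sum_{n\ge0}\int_{\tu_n(j)}^{\tu_{n+1}(j)}\gamma_{n+1}\frac{\rmd u}{u}
\le\sum_{j=1}^d\int_{\tu_0(j)}^\infty\frac{\gamma\,\rmd u}{u\,g(u/\kappa)},
\end{equation}
and the right-hand side is finite by G.

We now bound $\ell_n$ from below in two ways. At step $n$, only the coordinate
$J=I(X_{n+1})$ changes. Since $\rho(t)\ge t$,
\begin{equation}\label{eq:low1}
\ell_n=\ln\Big(1+\gamma_{n+1}\frac{\rho(\theta_n(J))}{\theta_n(J)}\Big)
\ge\ln(1+\gamma_{n+1})\ge\frac{\gamma_{n+1}}{\kappa}.
\end{equation}
Moreover, all the ratios $\tu_{n+1}(j)/\tu_n(j)$ lie in
$[1,\mathrm e^{\ell_n}]$, and therefore so does $S_{n+1}/S_n$. Taking quotients,
\begin{equation}\label{eq:low2}
\ell_n\ge D(\theta_n,\theta_{n+1}).
\end{equation}
Inserting \eqref{eq:low1} and \eqref{eq:low2} into \eqref{eq:key} bounds the two
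series. In particular $\gamma_n\to0$, that is, $g(S_n)\to\infty$. As $g$ is
non-decreasing, this forces $S_n\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:series}}

We first check that the usual estimates on the kernels and on the Poisson
equation hold on the whole of $\Theta$ when they are expressed in terms of $D$.

\begin{lem}\label{lem:kernel}
There is $\delta\in(0,1]$ such that, for all $\theta,\theta'\in\Theta$ and all
bounded measurable $f$,
\[
\osc(P_\theta f)\le(1-\delta)\osc f,\qquad
\|P_\theta f-P_{\theta'}f\|\le2D(\theta,\theta')\osc f.
\]
\end{lem}

\begin{proof}
Since $Z_\theta w_\theta(x)\ge\ts(I(x))$, we have
$\pi_\theta\le M:=\sup_\X\pi/\min_j\ts(j)$. Hence
$A_\theta(x,y)\ge\pi_\theta(y)/M$. With $\delta:=\inf_{\X^2}q/M$, it follows that
$P_\theta(x,\cdot)-\delta\,\pi_\theta\,\rmd\lambda$ is a non-negative measure of
mass $1-\delta$ for every $x$. This gives the first inequality.

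If $\pi(x)\pi(y)=0$, then $A_\theta(x,y)$ does not depend on $\theta$. Otherwise
$A_\theta(x,y)=1\wedge\mathrm e^v$ with
$v=\ln(\pi(y)/\pi(x))+\ln w_\theta(x)-\ln w_\theta(y)$. The map
$v\mapsto1\wedge\mathrm e^v$ is $1$-Lipschitz, so \eqref{eq:rho} gives
$|A_\theta-A_{\theta'}|\le2D(\theta,\theta')$. The second inequality now follows
from~\eqref{eq:MH}.
\end{proof}

\begin{lem}\label{lem:poisson}
There are a constant $C$ and measurable functions $\varphi_\theta:\X\to\R$ such
that, for all $\theta,\theta'\in\Theta$,
\[
\varphi_\theta=P_\theta(H_\theta+\varphi_\theta),\qquad
\|\varphi_\theta\|\le C,\qquad
\|\varphi_\theta-\varphi_{\theta'}\|\le C\,D(\theta,\theta').
\]
\end{lem}

\begin{proof}
By~\eqref{eq:rho}, $\osc H_\theta\le1$ and
$\|H_\theta-H_{\theta'}\|\le D(\theta,\theta')$. Since
$\pi_\theta(P_\theta^kH_\theta)=\pi_\theta(H_\theta)=0$, we have
$\|P_\theta^kH_\theta\|\le\osc(P_\theta^kH_\theta)\le(1-\delta)^k$. Thus
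$\psi_\theta:=\sum_{k\ge1}P_\theta^kH_\theta$ converges uniformly and solves the
equation. So does $\varphi_\theta:=\psi_\theta-\psi_\theta(x_0)$, where
$x_0\in\X$ is a fixed point. It satisfies
$\|\varphi_\theta\|\le\osc\varphi_\theta\le1/\delta$ and
$\osc(H_\theta+\varphi_\theta)\le1/\delta$.

The difference $u:=\varphi_\theta-\varphi_{\theta'}$ satisfies
\[
u=P_\theta u+P_\theta(H_\theta-H_{\theta'})
+(P_\theta-P_{\theta'})(H_{\theta'}+\varphi_{\theta'}).
\]
By Lemma~\ref{lem:kernel},
$\osc u\le(1-\delta)\osc u+(2+4/\delta)D(\theta,\theta')$. Since $u(x_0)=0$, we
conclude that $\|u\|\le\osc u\le6\delta^{-2}D(\theta,\theta')$.
\end{proof}

We turn to the proposition. By conditioning on $\F_0$, we may assume that the
initial condition is deterministic. The constant $K$ of
Proposition~\ref{prop:path} is then deterministic too. Write
$\varphi_n:=\varphi_{\theta_n}$ and
\[
\gamma_{n+1}H_{\theta_n}(X_{n+1})=\gamma_{n+1}\xi_{n+1}+(Y_n-Y_{n+1})+r_n,
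\]
where
\begin{align*}
\xi_{n+1}&:=(H_{\theta_n}+\varphi_n)(X_{n+1})-\varphi_n(X_n),\\
Y_n&:=\gamma_{n+1}\varphi_n(X_n),\\
r_n&:=(\gamma_{n+2}\varphi_{n+1}-\gamma_{n+1}\varphi_n)(X_{n+1}).
\end{align*}
By Lemma~\ref{lem:poisson}, $\E[\xi_{n+1}\mid\F_n]=0$ and $|\xi_{n+1}|\le1+2C$.
Since $\gamma_{n+1}$ is $\F_n$-measurable and $\sum_n\gamma_{n+1}^2\le K$, the
partial sums of $\sum_n\gamma_{n+1}\xi_{n+1}$ form a martingale bounded in $L^2$,
which converges almost surely. The series $\sum_n(Y_n-Y_{n+1})$ converges because
$|Y_n|\le C\gamma_{n+1}\to0$. Finally,
\[
\sum_{n\ge0}|r_n|\le C\sum_{n\ge0}(\gamma_{n+1}-\gamma_{n+2})
+C\sum_{n\ge0}\gamma_{n+1}D(\theta_n,\theta_{n+1})\le C(\gamma_1+K).
\]
All three series thus converge almost surely. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:thm}

\textit{(i)} By Propositions~\ref{prop:path} and~\ref{prop:series} and
Kronecker's lemma with $b_n=S_n$, the right-hand side of~\eqref{eq:error} tends
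to $0$ almost surely, for each $i$.

\medskip\noindent
\textit{(ii)} Let $P:=P_{\ts}$, and let $m_n(f)$ denote either $\E[f(X_n)]$ or
$\frac1n\sum_{k=1}^nf(X_k)$. In the second case, limits are meant almost surely.
We have
\[
f(X_{k+1})-Pf(X_k)=\big[f(X_{k+1})-P_{\theta_k}f(X_k)\big]
+(P_{\theta_k}-P)f(X_k).
\]
The first term on the right is a bounded martingale difference. The second is
bounded, and it tends to $0$ almost surely by (i) and Lemma~\ref{lem:kernel}.
Taking expectations, or averaging over $k$, we obtain
$m_{n+1}(f)-m_n(Pf)\to0$ in both cases. Applying this to $f,Pf,\dots,P^{p-1}f$
gives $m_{n+p}(f)-m_n(P^pf)\to0$ for every $p\ge1$. Now $m_n(P^pf)$ and
$\pi_{\ts}(f)=\pi_{\ts}(P^pf)$ both lie between $\inf P^pf$ and $\sup P^pf$.
Therefore
\[
\limsup_{n\to\infty}|m_n(f)-\pi_{\ts}(f)|\le\osc(P^pf)\le(1-\delta)^p\osc f,
\]
and we let $p\to\infty$.

\medskip\noindent
\textit{(iii)} By~\eqref{eq:rho}, $0\le W_\theta\le d$ for all $\theta$, and
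$\rho$ is continuous. Hence $\|W_{\theta_n}-W_{\ts}\|\to0$ almost surely by (i),
and in $L^1$ by dominated convergence. In both limits we may thus replace the
random weight by $W_{\ts}$. It remains to apply (ii) to the bounded function
$W_{\ts}f$, noting that $W_{\ts}=Z_{\ts}w_{\ts}$, so that
$\pi_{\ts}(W_{\ts}f)=\pi(f)$ by~\eqref{eq:pitheta}. \qed

\begin{rem}\label{rem:WL}
The function $g$ was used only through Proposition~\ref{prop:path}. The theorem
also holds for the Wang--Landau variant, in which $(\gamma_n)$ is a deterministic
non-increasing sequence with $\sum_n\gamma_n=\infty$ and
$\sum_n\gamma_n^2<\infty$. Indeed, \eqref{eq:low1} and~\eqref{eq:low2} are
unchanged. Let $v_n:=\sum_j\ln(\theta_n(j)/\theta_0(j))$, so that $v_0=0$ and
$v_n\le B:=-\sum_j\ln\theta_0(j)$. By~\eqref{eq:S},
$\ell_n\le d\gamma_{n+1}+v_{n+1}-v_n$, and summation by parts
replaces~\eqref{eq:key} by
\[
\sum_{n\ge0}\gamma_{n+1}\ell_n\le d\sum_{n\ge1}\gamma_n^2+\gamma_1B.
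\]
Moreover, $d\ln S_N\ge\sum_j\ln\tu_0(j)+\sum_{n<N}\ell_n\to\infty$
by~\eqref{eq:low1}. So the conclusions of Proposition~\ref{prop:path} hold. For
$\rho(t)=t$, this gives~\cite[Corollary~1]{FJLS17} without the assumption
$\inf_\X\pi>0$.
\end{rem}

\subsection{Proof of Corollary~\ref{cor:steps}}

Let $\Phi(s):=\int_1^sg_\alpha(u)\,\rmd u/u$. From~\eqref{eq:galpha},
$\Phi(s)\sim c_\alpha\,g_\alpha(s)^{1/\alpha}$ as $s\to\infty$. Since
$S_n\to\infty$ and $S_{n+1}/S_n\to1$, we have
$g_\alpha(S_{n+1})\sim g_\alpha(S_n)$. With~\eqref{eq:S}, this gives
\[
\Phi(S_{n+1})-\Phi(S_n)\sim g_\alpha(S_n)\ln\frac{S_{n+1}}{S_n}
\sim\gamma\,w_{\theta_n}(X_{n+1}).
\]
By Theorem~\ref{thm:main}(i)--(ii), the Ces\`aro means of
$w_{\theta_n}(X_{n+1})$ converge almost surely to
$\pi_{\ts}(w_{\ts})=1/Z_{\ts}$. Hence
$c_\alpha\,g_\alpha(S_n)^{1/\alpha}\sim\gamma n/Z_{\ts}$, which is the claim
because $g_\alpha(S_n)=\gamma/\gamma_{n+1}$. \qed

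\end{document}
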